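# THE WORST CASE STOPPING TIME OF THE EM ALGORITHM FOR A MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

When the EM algorithm fits the weights of $K$ known components to $N$ observations, the largest log ratio of two successive iterates bounds the error in the average log likelihood. We study how long this bound takes to first reach $\epsilon$, from the uniform start and in the worst case. The error itself needs at most $(\log K)/\epsilon$ iterations. We show that the bound needs order $N(\log K)/\epsilon^2$ iterations, with matching upper and lower estimates, when $\epsilon$ is small, $N\ge C\log(1/\epsilon)$ and $K\ge C\log^2(N/\epsilon)$. For fixed $N$ and $K$ the answer is different. The exponent of $1/\epsilon$ is then at most $2-c_K$, where $c_K>0$ depends only on $K$, and it is at least $2-2^{-\ell}$ if $K\ge4\ell+3$ and $N\ge2\ell+2$. Thus the exponent 2 is approached as the number of components grows, but no fixed number attains it. The lower bounds hold for normal location mixtures on the line, with data and means chosen in terms of $\epsilon$.

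*Key words and phrases:* EM algorithm, Mixing distribution, Stopping rule, Lower bound, Semialgebraic sets.

## 1 Introduction

This paper is about the number of iterations that pass before the usual error bound allows the EM algorithm for a mixing distribution to stop. Our notation follows Shyamalkumar (1996) where possible.

Let $\Theta$ be a set of $K\ge2$ points and $\mathcal P(\Theta)$ the set of probability measures on it. Let $x_1,\dots,x_N$ be observations, with likelihood matrix $f(x_i,\theta)$. Its entries are positive unless stated otherwise. For $\pi\in\mathcal P(\Theta)$ put

$$m_\pi(x_i)=\sum_\theta f(x_i,\theta)\pi(\theta),\qquad \lambda_\pi(\theta)=\frac1N\sum_{i=1}^N\frac{f(x_i,\theta)}{m_\pi(x_i)} .$$

The EM operator is $T(\pi)=\lambda_\pi\pi$. We always start from the uniform measure $\pi_0$ and write $\pi_n=T^n(\pi_0)$. Let $\pi^*$ be a maximum likelihood estimate, and define

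$$\Delta(\pi)=\frac1N\sum_{i=1}^N\log\frac{m_{\pi^*}(x_i)}{m_\pi(x_i)},\qquad G(\pi)=\max_\theta\log\lambda_\pi(\theta).$$

The values at $\pi_n$ are denoted by $m_n,\lambda_n,\Delta_n,G_n$, and those at $\pi^*$ by $m^*,\lambda^*$.

The basic inequality of Shyamalkumar (1996, Lemma 3.2 and Theorem 3.2) leads to two estimates,

$$\Delta_n\le\frac{\log K}{n+1}\qquad\text{and}\qquad \Delta_n\le G_n=\max_\theta\log\frac{\pi_{n+1}(\theta)}{\pi_n(\theta)} .$$

The second is the subject of Remark 3.5 of that report. It is also the classical gradient criterion, see Cover (1984) and Lindsay (1995). It tells us to stop at

$$\tau_\epsilon=\min\{n:G_n\le\epsilon\}.$$

We ask how much of the rate in the first estimate survives in this stopping time. More generally, for $0\le\alpha\le1$ let $\tau_{\epsilon,\alpha}$ be the first $n$ at which some convex combination $\pi$ of the iterates $\pi_k$, $\alpha n\le k\le n$, has $G(\pi)\le\epsilon$. Thus $\tau_{\epsilon,1}=\tau_\epsilon$. Denote by $\tau^*(N,K,\epsilon)$ and $\tau^*_\alpha(N,K,\epsilon)$ the suprema of these times over all positive $N\times K$ matrices.

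Our first result (Theorem 3.1) is that, up to absolute constants,

$$\tau^*_\alpha(N,K,\epsilon)\asymp\frac{\alpha N\log K}{\epsilon^2}$$

whenever $2000\epsilon\le\alpha\le1$, $N\ge24\log(1/\epsilon)$ and $\sqrt K\ge\max\{240/\alpha,\,4\log(N/\epsilon)\}$. In this range the stopping rule loses a factor of order $N/\epsilon$ against the first estimate. Averaging does not remove the loss once a fixed fraction of the run has been discarded.

Our second result (Theorems 3.2, 4.1 and 4.2) concerns problems of fixed size. Let

$$\beta_K=\sup_N\ \limsup_{\epsilon\to0}\frac{\log\tau^*(N,K,\epsilon)}{\log(1/\epsilon)} .$$

We prove that, for every $K\ge3$,

$$2-2^{-\lfloor (K-3)/4\rfloor}\ \le\ \beta_K\ <\ 2 .$$

The strict inequality cannot come from a better uniform rate for $G_n$. Already for $N=2$ and $K=4$, $G_n$ can exceed $\epsilon$ at a time of order $\epsilon^{-2}$. What we show is that it must have dropped to $\epsilon$ much earlier. We do not determine $\beta_K$ exactly.

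The closest earlier results are upper bounds. Convergence on a finite parameter space goes back to Cover (1984) and Csiszár & Tusnády (1984). Zhao (2021) gives the rate $\log K/(n+1)$ for $\Delta_n$ explicitly, together with a quadratic error bound, and the estimate $\tau^*=O(N\log K/\epsilon^2)$ is a routine consequence of such facts. The argument of Lin, Cheng & Li (2021) shows that the average of *all* the iterates satisfies $G\le\log K/(n+1)$, so that $\tau^*_0\le(\log K)/\epsilon$. For the related John ellipsoid iteration, Li et al. (2026) show that on a fixed instance it can be the average that is slow. These papers contain neither our lower bounds nor the inequality $\beta_K<2$.

Some of our ideas have precedents elsewhere. A quadratic gap between last and averaged iterates is known for saddle point problems, see Golowich et al. (2020). Our examples drive a useful weight so close to zero that it takes very long to recover. Cai et al. (2024) exploit this kind of memory for multiplicative weights in games. In Section 4 we measure nearly critical values along a semialgebraic curve, a device from Yomdin (1983) and Kurdyka (1998).

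Section 2 collects the inequalities we need and the general upper bound. Section 3 contains the constructions. Section 4 proves that $\beta_K<2$.

## 2 Basic Inequalities

We write $I_0(P,Q)=\sum Q\log(Q/P)$, and $\|\cdot\|$ for the $L_1$ norm on $\mathbb R^\Theta$. Multiplying a row of the matrix by a positive constant does not change $T$, $\lambda$, $\Delta$ or $G$.

**Lemma 2.1** *We have $\lambda^*\le1$ and, for all $n\geq 0$,*

$$\Delta_n-\Delta_{n+1}\ge I_0(\pi_n,\pi_{n+1}),\qquad I_0(\pi_{n+1},\pi^*)\le I_0(\pi_n,\pi^*)-\Delta_n .$$

*Consequently $\Delta_n$ is non-increasing, $\sum_n\Delta_n\le\log K$ and $\Delta_n\le\log K/(n+1)$.*

PROOF. The first statement is the optimality condition for $\pi^*$. The two inequalities are Theorem 1 of Cover (1984) and Theorem 3.2 of Shyamalkumar (1996). All three are also proved in Section 2 of Zhao (2021). The rest follows by summation, since $I_0(\pi_0,\pi^*)\le\log K$. □

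Let $\omega(u)=u-1-\log u$. If $|\log u|=t$, then

$$\omega(u)\ge e^{-t}-1+t\ge\frac{t^2}{2+t}. \tag{2.1}$$

The two steps amount to $\sinh t\ge t$ and $\tanh(t/2)\le t/2$. Put

$$e_n=\max_i\left|\log\frac{m_n(x_i)}{m^*(x_i)}\right|,\qquad H=N\log K,\qquad \Psi(k)=\log K+2H+2\sqrt{2kH}.$$

**Lemma 2.2** *We have $e_n\le N\Delta_n+\sqrt{2N\Delta_n}$. Moreover, for every $\theta$ and all $0\le k\le n$,*

$$k\log\lambda_n(\theta)\le\log\pi_k(\theta)+\Psi(k). \tag{2.2}$$

PROOF. The mean of $m_n/m^*$ over the observations is $\sum\pi_n\lambda^*\le1$. Hence

$$N\Delta_n\ge\sum_i\omega\big(m_n(x_i)/m^*(x_i)\big)\ge e_n^2/(2+e_n),$$

which gives the first assertion. By Lemma 2.1 and the Cauchy-Schwarz inequality, both $\sum_{j<k}e_j$ and $ke_n$ are at most $H+\sqrt{2kH}$. The definition of $\lambda$ gives $\log\lambda_n(\theta)\le\log\lambda_j(\theta)+e_j+e_n$. Sum this over $j<k$, and use $\sum_{j<k}\log\lambda_j(\theta)=\log\pi_k(\theta)+\log K$. □

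**Theorem 2.1** *The mean $\bar\pi$ of $\pi_k,\dots,\pi_n$ satisfies $G(\bar\pi)\le\Psi(k)/(n+1)$. In particular, for $0<\epsilon\le\alpha\le1$,*

$$\tau^*_\alpha(N,K,\epsilon)\le36\,\alpha N\log K/\epsilon^2 .$$

PROOF. Fix $\theta$ and let $\mu$ be the mean of $\log\lambda_j(\theta)$ over $k\le j\le n$. As in Lin, Cheng & Li (2021), we use the convexity of $\pi\mapsto\log\lambda_\pi(\theta)$, which holds because sums of log-convex functions are log-convex. It gives $\log\lambda_{\bar\pi}(\theta)\le\mu$.

By (2.2), $k\mu\le\log\pi_k(\theta)+\Psi(k)$. Also $(n+1-k)\mu=\log\pi_{n+1}(\theta)-\log\pi_k(\theta)$. Adding the two, we get $(n+1)\mu\le\Psi(k)$.

For $k=\lceil\alpha n\rceil$, since $H\ge\log2$, this yields

$$G(\bar\pi)\le\frac{7H}{n+1}+3\sqrt{\frac{\alpha H}{n+1}} .$$

The right side is at most $\epsilon$ once $n+1\ge36\alpha H/\epsilon^2$. □

**Remark 2.1** Among bounds on $\Delta(\pi)$ that depend only on the pair $(\pi,T(\pi))$ and hold for all matrices and all positive $\pi$, the bound $G(\pi)$ is the smallest. Indeed, the matrix whose rows all equal $T(\pi)/\pi$ produces the same pair and has $\Delta(\pi)=G(\pi)$. So our lower bounds for $\tau_\epsilon$ apply to every rule based on a bound of this kind.

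## 3 Lower Bounds for the Stopping Time

The first sub-section constructs small matrices, each of which prevents stopping during one interval of time. The next two join such intervals together, first when $K$ may grow and then when it is fixed. The last gives an application.

### 3.1 The Building Blocks

Here we allow zero entries, but no zero row. Every non-zero column then keeps a positive weight, so the iteration is well defined. We say that a matrix *covers* an interval $I$ at level $\epsilon$ if it has a column $\theta$ with $\lambda_\pi(\theta)>e^\epsilon$ for every convex combination $\pi$ of the iterates $\pi_n$, $n\in I$.

**Lemma 3.1** *Let $0<\epsilon\le1/4$ and $L\ge2$. A matrix with $L$ columns identically 1 and one column identically $e^{3\epsilon}$ covers $[0,\log L/(3\epsilon)]$ at level $\epsilon$.*

PROOF. The odds of the last column at time $n$ are $e^{3\epsilon n}/L$, so its weight is at most $1/2$ on this interval. Every convex combination therefore has $m_\pi\le(1+e^{3\epsilon})/2$. This is less than $e^{2\epsilon}$, because $t^3-2t^2+1=(t-1)(t^2-t-1)<0$ for $1<t\le e^{1/4}$. Hence the last column has $\lambda_\pi=e^{3\epsilon}/m_\pi>e^\epsilon$. □

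The main block depends on integers $M,L\ge2$ and numbers $0<\epsilon\le\delta\le1/4$. Put

$$w=\frac1M,\qquad \gamma=e^{3\epsilon},\qquad \kappa=\frac{w\delta(1+\delta)}{1-w}\le\frac{5\delta}4 .$$

It has $M$ rows and $L+2$ columns, as in Table 1.

| | $\theta_1$ ($L$ copies) | $\theta_2$ | $\theta_3$ |
|---|---|---|---|
| $x_1$ | $1+\delta$ | $1$ | $\gamma M$ |
| $x_2,\dots,x_M$ | $1-\kappa$ | $1$ | $0$ |

Table 1: The main block

The copies of $\theta_1$ slowly lose their weight to $\theta_2$. While they last they overfit $x_1$, and the weight of $\theta_3$ decays at a rate of order $\delta$. Afterwards $\theta_3$ recovers, but only at a rate of order $\epsilon$.

**Lemma 3.2** *Assume that*

$$M\log L\ge10\,\delta\log(M/\epsilon). \tag{3.1}$$

*Then the matrix of Table 1 covers $[n_-,n_+]$ at level $\epsilon$, where*

$$n_-=\frac M{\delta^2}\log\frac{L\delta}\epsilon,\qquad n_+=\frac{M\log L}{60\,\delta\epsilon}.$$

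PROOF. Let $R_n$ be the total weight of the copies of $\theta_1$ divided by $\pi_n(\theta_2)$, and let $Y_n=\pi_n(\theta_3)/\pi_n(\theta_2)$. Then $R_0=L$ and $Y_0=1$. Define

$$Z_n=\frac{m_n(x_1)}{m_n(x_2)}=\frac{1+(1+\delta)R_n+\gamma MY_n}{1+(1-\kappa)R_n},\qquad 1-d_n=\frac1{1+(1-w)(Z_n-1)} .$$

Note that $0\le d_n<1$. The three multipliers are

$$\lambda_n(\theta_2)=\frac1{(1-d_n)m_n(x_1)},\qquad \lambda_n(\theta_3)=\frac\gamma{m_n(x_1)},\qquad \lambda_n(\theta_1)=(1-\kappa)\lambda_n(\theta_2)+\frac{w(\delta+\kappa)}{m_n(x_1)} .$$

Since $\kappa-w(\delta+\kappa)=w\delta^2$, we obtain

$$Y_{n+1}=\gamma(1-d_n)Y_n,\qquad R_{n+1}=\big(1-w\delta^2-w(\delta+\kappa)d_n\big)R_n . \tag{3.2}$$

In particular $R_n<Le^{-nw\delta^2}\le\epsilon/\delta\le1$ for $n\ge n_-$.

Suppose that $R_n\ge1$. As $(1-w)(\delta+\kappa)\ge\delta$, we have $(1-w)(Z_n-1)\ge\delta/2$, and so $d_n\ge4\delta/9$. By (3.2), Bernoulli's inequality and $5w\delta\le1$,

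$$R_{n+1}/R_n\ge1-5w\delta\,d_n\ge(1-d_n)^{5w\delta}.$$

Multiply these inequalities up to the first time $n^*$ at which $R_{n^*}<1$. This gives $\prod_{j<n^*}(1-d_j)\le L^{-M/(5\delta)}$. Therefore

$$Y_n\le\gamma^nL^{-M/(5\delta)}\qquad\text{for all } n\ge n_- .$$

For $1\le n\le n_+$ we have $\gamma^{n+1}\le e^{6\epsilon n}\le L^{M/(10\delta)}$. So on $[n_-,n_+]$ condition (3.1) gives $\gamma MY_n\le ML^{-M/(10\delta)}\le\epsilon$, and

$$m_n(x_1)=\frac{1+(1+\delta)R_n+\gamma MY_n}{1+R_n+Y_n}\le1+\delta R_n+\gamma MY_n\le1+2\epsilon .$$

This bound passes to convex combinations $\pi$. Hence $\lambda_\pi(\theta_3)\ge e^{3\epsilon}/(1+2\epsilon)>e^\epsilon$. □

Let $\varphi$ denote the standard normal density.

**Lemma 3.3** *Take one block from Lemma 3.1, of size $N_0\times K_0$, and finitely many blocks from Lemma 3.2, all with levels at least $\epsilon$. Suppose that together they have $N$ rows and at most $K$ columns, and that $K_0/K\le N_0/N$. Then there are real numbers $x_1,\dots,x_N$ and a set $\Theta$ of $K$ real numbers such that the matrix $\varphi(x_i-\theta)$ covers, at level $\epsilon$, each of the intervals given by those lemmas.*

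PROOF. First place the blocks along a diagonal, with zeros elsewhere, and append zero columns to make $K$ in all. Suppose that block $j$ has $N_j$ rows and that $\pi$ gives it mass $p_j$. On this block $\lambda_\pi$ equals $N_j/(Np_j)$ times the block's own multiplier, evaluated at the conditional distribution of $\pi$.

It follows that the conditional distributions of $\pi_n$ are the iterates of the separate blocks, and that $p_j=N_j/N$ for $n\ge1$. So the intervals of Lemma 3.2, which exclude 0, are still covered. On the first block, any convex combination of iterates has mass at most $N_0/N$, and its conditional distribution is a convex combination of the block's iterates at the same times. So its interval is covered too.

Covering a bounded interval is a strict inequality involving finitely many iterates and a compact set of coefficients. It therefore persists under small changes of the matrix. It remains to approximate our matrix by normal ones, up to scaling of the rows.

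Let $D$ be large. For a block of Table 1, put $x_1=D$ and $x_2=\dots=x_M=0$. With

$$g=\log\frac{1+\delta}{1-\kappa},\qquad \vartheta=\frac{-\log(1-\kappa)}g\in(0,1),$$

choose

$$\theta_1=\vartheta D+\frac g{2D},\qquad \theta_2=\vartheta D-\frac g{2D},\qquad \theta_3=D+\sqrt{(D-\theta_2)^2-2\log(\gamma M)} .$$

Divide each row by its entry at $\theta_2$. The non-zero entries of Table 1 are reproduced exactly. The remaining entry is at most $\exp(-(D^2-\theta_2^2)/2)$, which tends to 0 as $D\to\infty$. For the block of Lemma 3.1, at level $\epsilon'$ say, put the observations and the last mean at 0 and the other means at $\sqrt{6\epsilon'}$.

Each block lies in $[0,2D]$. Translate block $j$ by $10jD$, for $j=0,1,\dots$, and put the means of the zero columns at $-10D$. All scaled entries outside the blocks then tend to 0. Finally fix a large $D$ and separate coinciding means by a small perturbation. □

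### 3.2 Case 1 : $K$ allowed to grow

**Theorem 3.1** *Let $0<2000\epsilon\le\alpha\le1$, $N\ge24\log(1/\epsilon)$ and $\sqrt K\ge\max\{240/\alpha,\,4\log(N/\epsilon)\}$. Then*

$$10^{-6}\,\frac{\alpha N\log K}{\epsilon^2}\le\tau^*_\alpha(N,K,\epsilon)\le36\,\frac{\alpha N\log K}{\epsilon^2}.$$

*The lower bound holds for a mixture of unit variance normal densities on the line.*

PROOF. The upper bound is Theorem 2.1. For the lower bound put $h=240/\alpha$ and $L=\lceil\sqrt K\rceil$, so that $L\ge h$ and $h\epsilon\le1/8$. Choose $p$ with $N/16<2^p\le N/8$, and let $j^*\ge0$ be the largest integer with $2^{j^*/2}h\epsilon\le1/8$. We use blocks of Table 1 with level $\epsilon'$ and $\delta=h\epsilon'$, where $(M,\epsilon')$ runs through

$$(2^p,\epsilon),\ (2^{p-1},\epsilon),\ \dots,\ (2,\epsilon),\ (2,2^{1/2}\epsilon),\ \dots,\ (2,2^{j^*/2}\epsilon).$$

With $y=M/\epsilon'\ge16h$, condition (3.1) reads $y\log L\ge10h\log y$. Since $(\log y)/y$ is decreasing here, it suffices that $16\log L\ge10\log(16h)$. This holds because $L\ge h\ge240$.

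For each of these blocks,

$$n_+=\frac{hM\log L}{60\,\delta^2},\qquad n_-\le\frac{2M\log L}{\delta^2}=\frac{\alpha n_+}2 .$$

So the block covers $[\alpha n,n]$ for every $n\in[n_+/2,n_+]$. The value of $n_+$ is halved from each block to the next. The last block has $M=2$ and $\delta^2>1/128$, so for it

$$\frac{n_+}2<\frac{128}{60}\,h\log L\le\frac{\log L}{3\epsilon}.$$

All smaller $n$ are therefore handled by one block from Lemma 3.1 at level $\epsilon$.

The blocks of Table 1 use at most $2^{p+1}+2j^*\le N/4+6\log(1/\epsilon)\le N/2$ rows. Give the remaining rows to the block of Lemma 3.1, which has $L+1\le K/2$ columns. There are $p+j^*+1\le3\log(N/\epsilon)$ blocks, each with at most $L+2\le\frac43\sqrt K$ columns. So at most $K$ columns are used, and Lemma 3.3 applies. For the resulting normal mixture, $\tau_{\epsilon,\alpha}$ exceeds the largest $n_+$, which is

$$\frac{2^p\log L}{60\,h\epsilon^2}\ge\frac{\alpha N\log K}{460800\,\epsilon^2}.\qquad\square$$

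### 3.3 Case 2 : $K$ and $N$ fixed

With a bounded number of blocks, each has to cover as long an interval as possible.

**Theorem 3.2** *There is an absolute constant $\epsilon_0>0$ such that, for every integer $\ell\ge0$, all $K\ge4\ell+3$, $N\ge2\ell+2$ and $0<\epsilon\le\epsilon_0$,*

$$\tau^*(N,K,\epsilon)\ge\frac{\epsilon^{-2+2^{-\ell}}}{4000\log(1/\epsilon)} .$$

*The bound holds for a mixture of unit variance normal densities on the line.*

PROOF. Put $\Lambda=\log(1/\epsilon)$ and

$$t_0=\frac1{5\epsilon},\qquad t_\infty=\frac1{4000\Lambda\epsilon^2},\qquad t_{j+1}=\sqrt{t_jt_\infty}.$$

For small $\epsilon$ we have $t_0\le t_j\le t_\infty$. Lemma 3.1 with $L=2$ covers $[0,t_0]$.

For $0\le j<\ell$ take the block of Table 1 with $M=L=2$ and $\delta=\sqrt{2\Lambda/t_j}$. Then $\epsilon\le\delta\le\sqrt{10\Lambda\epsilon}$. So $\delta\le1/4$ and (3.1) hold once $\epsilon$ is below an absolute constant. For this block

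$$n_-\le\frac{2\Lambda}{\delta^2}=t_j,\qquad n_+\ge\frac1{44\,\delta\epsilon}\ge t_{j+1}.$$

Give the first block the remaining $N-2\ell$ rows. Since $(N-2\ell)/N\ge1/(\ell+1)\ge3/K$, Lemma 3.3 applies. We get

$$\tau_\epsilon>t_\ell=t_\infty(t_0/t_\infty)^{2^{-\ell}}\ge t_\infty\,\epsilon^{2^{-\ell}}.\qquad\square$$

**Remark 3.1** Take a single block with $M=L=2$, $\delta=2000\epsilon$ and $\epsilon$ small, and replace its zero by a small positive number. It covers $[17\delta^{-2},46\delta^{-2}]$. So the uniform rate $G_n=O(n^{-1/2})$, which Theorem 2.1 gives for $k=n$, cannot be improved even for $N=2$ and $K=4$.

### 3.4 Application

For likelihood inference one wants the total log likelihood to be within a constant of its maximum, say within one. This corresponds to $\epsilon=1/N$. By Lemma 2.1 the algorithm achieves this accuracy in at most $N\log K$ iterations. If $N\ge2000$ and $\sqrt K\ge\max\{240,8\log N\}$, Theorem 3.1 gives a normal mixture for which the stopping rule waits at least $10^{-6}N^3\log K$ iterations.

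This is a worst case statement. The observations and means are chosen deliberately, and we claim nothing about random samples or equally spaced grids. The delay can be avoided by also stopping when $n+1\ge(\log K)/\epsilon$, or by applying the test to the average of the entire run.

## 4 A Power Saving for Fixed $K$

We first show that $G$ is small at the beginning of any long period during which the likelihood hardly changes. We then show that a matrix with $K$ columns has a bounded number of relevant time scales, and that such a period must occur between them.

### 4.1 Conventions and Preliminary Results

In this section $C$ denotes a constant depending only on $N$ and $K$, which may change from line to line. By Lemmas 2.1 and 2.2 there is an $n_0\ge2$, depending only on $N$ and $K$, such that $e_n\le1/10$ for $n\ge n_0$. In particular $\lambda_n\le2$ for these $n$.

Put $v_n=\sum\pi_n(\lambda_n-1)^2$. On $(0,2]$ we have $\lambda\log\lambda-\lambda+1\ge(\lambda-1)^2/4$. Also $\|\pi_{n+1}-\pi_n\|\le\sqrt{v_n}$. So Lemma 2.1 and the Cauchy-Schwarz inequality give, for $n\ge n_0$ and $b\ge a\ge n_0$,

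$$v_n\le4(\Delta_n-\Delta_{n+1}),\qquad \|\pi_b-\pi_a\|\le2\sqrt{(b-a)(\Delta_a-\Delta_b)} . \tag{4.1}$$

**Lemma 4.1** *Let $a\ge n_0$, $b\ge2a$ and $\Gamma=\Delta_a-\Delta_b$. If $b\Gamma\le(12N)^{-2}$, then*

$$G_a\le C\big(\sqrt\Gamma+\sqrt a/b\big).$$

PROOF. For $a<n<b$ put

$$y_n=\max_i\left|\log\frac{m_a(x_i)}{m_n(x_i)}\right|\le\frac15,\qquad h_n(\theta)=\log\frac{\lambda_n(\theta)}{\lambda_a(\theta)} .$$

Then $|h_n|\le y_n$. By (2.1),

$$\sum\pi_{a+1}(e^{h_n}-1)=\frac1N\sum_i\left(\frac{m_a(x_i)}{m_n(x_i)}-1\right)=\frac1N\sum_i\omega\!\left(\frac{m_a(x_i)}{m_n(x_i)}\right)-(\Delta_a-\Delta_n)\ge\frac{y_n^2}{3N}-\Gamma .$$

Next use $\lambda\log^2\lambda\le(\lambda-1)^2$, together with (4.1), to get

$$\begin{aligned}\sum\pi_{a+1}h_n^2&\le\sum\min(\pi_{a+1},\pi_{n+1})\,h_n^2+\|\pi_{a+1}-\pi_{n+1}\|\,y_n^2\\ &\le2v_a+2v_n+2\sqrt{b\Gamma}\,y_n^2\ \le\ 16\Gamma+\frac{y_n^2}{6N}.\end{aligned}$$

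Since $e^h-1\le h+h^2$ for $|h|\le1$, these two estimates give

$$\sum\pi_{a+1}h_n\ge\frac{y_n^2}{6N}-17\Gamma .$$

The sum of the left side over $a<n<b$ is

$$-I_0(\pi_b,\pi_{a+1})-(b-a-1)I_0(\pi_a,\pi_{a+1})\le0 .$$

Hence the mean of $y_n^2$ over this range is at most $102N\Gamma$, and the mean of $y_n$ is at most $11\sqrt{N\Gamma}$.

Choose $\theta$ with $\log\lambda_a(\theta)=G_a$, and note that $G_a\ge0$. Then $\log\lambda_n(\theta)\ge G_a-y_n$. Summing, and applying (2.2) with $k=n=a$, we find

$$(b-a-1)\big(G_a-11\sqrt{N\Gamma}\big)\le\log\frac{\pi_b(\theta)}{\pi_{a+1}(\theta)}\le-\log\pi_a(\theta)\le\Psi(a)\le C\sqrt a .$$

As $b-a-1\ge b/4$, the lemma follows. □

We shall replace $\Delta$ by a quadratic function, so that the final exponent does not depend on $N$. Scale the rows so that $m^*\equiv1$. On $\mathbb R^N$ use the inner product $\langle u,v\rangle=N^{-1}\sum u_iv_i$, with norm $|\cdot|$. For $z\in\mathbb R^\Theta$ write $Az=\sum_\theta z_\theta f(\cdot,\theta)$. Put $\sigma=1-\lambda^*\ge0$ and

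$$r=A(\pi-\pi^*)=m_\pi-1,\qquad Q(\pi)=\sigma\cdot\pi+\tfrac12|r|^2 .$$

The gradient $q$ of $Q$ has coordinates $q_\theta(\pi)=\sigma_\theta+\langle f(\cdot,\theta),r\rangle$. For $\pi\in\mathcal P(\Theta)$ we have $\langle r,1\rangle=-\sigma\cdot\pi$. At $\pi_n$ with $n\ge n_0$, Lemma 2.2 gives $\max_i|r_i|\le C\sqrt{\Delta_n}$. Expanding $\log(1+r)$ and $1/(1+r)$, we get for $n\ge n_0$

$$|Q(\pi_n)-\Delta_n|\le C\Delta_n^{3/2},\qquad |\lambda_n(\theta)-1+q_\theta(\pi_n)|\le C\Delta_n . \tag{4.2}$$

We also need the following standard fact.

**Lemma 4.2** *Let $\{E_p\}$ be a semialgebraic family of subsets of $\mathbb R^K$. Let $\Phi_p,\psi_{p,1},\dots,\psi_{p,k}$ be real functions on $E_p$, jointly semialgebraic in the parameter $p$ and the point. Then there is an integer $J\ge1$ such that, for every $p$, the set $\Phi_p(E_p)$ is a union of at most $J$ pieces. Each piece is a point, or an open interval on which there is a $C^1$ curve $y\mapsto\pi(y)\in E_p$ with $\Phi_p(\pi(y))=y$ and with every $\psi_{p,i}(\pi(y))$ weakly monotone.*

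PROOF. By definable choice, $\pi(y)$ can be selected semialgebraically in $(p,y)$. By the $C^1$ monotonicity theorem, for each $p$ there are only finitely many $y\in\Phi_p(E_p)$ without a neighbourhood on which the selection is defined, $C^1$ and monotone in the required sense. These exceptional points form a semialgebraic family. So their number, and the number of remaining intervals, are bounded uniformly in $p$. For these three theorems see van den Dries (1998, Chapters 3, 6 and 7). □

### 4.2 Separation of Time Scales

For $t\ge0$ define a seminorm on $\mathbb R^\Theta$ by

$$p_t(z)=\sqrt t\,|Az|+t\,|\sigma\cdot z| .$$

Note that $p_s\le\sqrt{s/t}\;p_t$ for $0<s\le t$. To each non-empty $S\subseteq\Theta$ attach the time

$$t_S=\sup\{t\ge0:\ p_t(z)\le\|z\|\text{ for some }z\ne0\text{ supported in }S\}\in[0,\infty].$$

We call an interval $[t_1,t_2]\subset(0,\infty)$ a *gap* if it contains none of these $2^K-1$ times. The next lemma is an approximate form of the support reduction used to prove Carathéodory's theorem.

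**Lemma 4.3** *Let $[t_1,t_2]$ be a gap and $s\in[t_1,t_2]$. Every $z\in\mathbb R^\Theta$ can be written as $z'+z''$, where*

$$p_{t_2}(z')\le2^K\|z\|,\qquad |z''_\theta|\le2^K|z_\theta|\ \ \forall\,\theta,\qquad \|z''\|\le\sqrt{t_1/s}\,\big(p_s(z)+2^K\|z\|\big).$$

PROOF. Let $S$ be the support of $z$. If $t_S>t_2$, choose $u\ne0$ supported in $S$ with $p_{t_2}(u)\le\|u\|$. Scale $u$ so that $|u_\theta|\le|z_\theta|$ for all $\theta$, with $u_\theta=z_\theta$ for some $\theta\in S$. Subtracting $u$ shrinks the support and at most doubles each coordinate in absolute value.

After at most $K$ such steps we reach a vector $z''$ which is zero or whose support $S$ has $t_S<t_1$. With $z'$ the sum of the subtracted vectors, the first two bounds hold. Finally,

$$\|z''\|\le p_{t_1}(z'')\le\sqrt{t_1/s}\,\big(p_s(z)+p_s(z')\big),$$

and $p_s(z')\le p_{t_2}(z')$. □

**Lemma 4.4** *There is an integer $J\ge1$, depending only on $K$, with the following property. Let $[t_1,t_2]$ be a gap, and let $s_0,\dots,s_J$ be integers in it with $s_0\ge n_0$ and $s_j\ge2s_{j-1}$. Suppose that*

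$$\eta=\frac{t_2}{s_0}\left(\frac{t_1}{s_0}\right)^{1/4}\le1,\qquad \|\pi_n-\pi_{s_0}\|\le\rho\le2\quad\text{for }s_0\le n\le2s_J .$$

*Then for some $j\in\{1,\dots,J\}$,*

$$\Delta_{2s_{j-1}}-\Delta_{s_j}\le C(\rho+\eta)\left(\Delta_{s_j}+\frac1{t_2}\right)+Cs_0^{-3/2}.$$

PROOF. Write $s=s_0$. Since $\Delta_{s_j}\le\log K/s_j$, there is an $n_j\in[s_j,2s_j)$ with $\Delta_{n_j}-\Delta_{n_j+1}\le\log K/s^2$. By (4.1) and (4.2), for a suitable $C_0=C_0(N,K)$, every $\pi_{n_j}$ lies in

$$E=\left\{\pi\in\mathcal P(\Theta):\ Q(\pi)\le\frac{C_0}s,\quad \|\pi-\pi_s\|\le\rho,\quad \pi(\theta)\,q_\theta(\pi)^2\le\frac{C_0}{s^2}\ \ \forall\,\theta\right\}.$$

Put $\Phi=\sqrt{Q+1/t_2}$. Choose a $K\times K$ matrix $B$ such that $|Az|$ is the Euclidean norm of $Bz$. Then $E$ and $\Phi$ belong to one semialgebraic family, with parameters $(B,\sigma,\pi^*,\pi_s,\rho,C_0,s,t_2)$, and this family depends only on $K$. Let $J$ be the integer which Lemma 4.2 gives for it, taking as the functions $\psi$ the coordinates of $\pi$, the coordinates of $B\pi$, and $\sigma\cdot\pi$.

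We claim that each interval piece $U$ of $\Phi(E)$ has length

$$|U|\le C(\rho+\eta)/\sqrt{t_2}. \tag{4.3}$$

Let $\pi(y)$ be its curve and $z=d\pi/dy$. The functions $\psi$ are monotone along the curve. On $E$ we have $|r|^2\le2C_0/s$ and $0\le\sigma\cdot\pi\le C_0/s$. Therefore

$$\int_U\|z\|\,dy\le2\rho,\qquad \int_Up_s(z)\,dy\le C . \tag{4.4}$$

At each $y$ split $z=z'+z''$ by Lemma 4.3. Differentiating $\Phi(\pi(y))=y$ gives

$$2\Phi=q\cdot z'+q\cdot z'' . \tag{4.5}$$

For the first term, since $t_2^{-1/2}+|r|\le2\Phi$,

$$|q\cdot z'|\le|\sigma\cdot z'|+|r|\,|Az'|\le\left(\frac1{t_2}+\frac{|r|}{\sqrt{t_2}}\right)p_{t_2}(z')\le\frac{C\,\Phi\,\|z\|}{\sqrt{t_2}} .$$

For the second term put $\mu=\sqrt{t_1/s}$. A coordinate with $\pi(\theta)=0$ contributes nothing, because it is at a minimum, so that $z_\theta=0$ and hence $z''_\theta=0$. For the other coordinates $|q_\theta|\le C/(s\sqrt{\pi(\theta)})$. Separating those with $\pi(\theta)\ge\mu$ from the rest, and using both bounds on $z''$, we get

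$$|q\cdot z''|\le\frac Cs\left[\sqrt\mu\,\big(p_s(z)+\|z\|\big)+\sum_{\theta:\ 0<\pi(\theta)<\mu}\frac{|z_\theta|}{\sqrt{\pi(\theta)}}\right].$$

Each coordinate of $\pi$ is monotone, so its term in the last sum has integral at most $2\sqrt\mu$. By (4.4), the integral of the whole right side over $U$ is at most $C\sqrt\mu/s$. Now divide (4.5) by $2\Phi$, use $\Phi\ge t_2^{-1/2}$, and integrate. This gives

$$|U|\le\frac{C\rho}{\sqrt{t_2}}+\frac{C\sqrt{t_2\,\mu}}s,$$

which is (4.3).

Two of the $J+1$ numbers $\Phi(\pi_{n_j})$ lie in the same piece, say those with indices $i<j$. By (4.3), $\Phi\ge t_2^{-1/2}$ and $\rho+\eta\le3$,

$$Q(\pi_{n_i})-Q(\pi_{n_j})=\Phi(\pi_{n_i})^2-\Phi(\pi_{n_j})^2\le C(\rho+\eta)\,\Phi(\pi_{n_j})^2\le C(\rho+\eta)\left(\Delta_{s_j}+\frac1{t_2}\right).$$

By (4.2), replacing $Q$ by $\Delta$ on the left costs at most $Cs^{-3/2}$. Since $n_i\le2s_{j-1}\le s_j\le n_j$ and $\Delta_n$ is non-increasing, the lemma follows. □

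### 4.3 Main Results

We apply Lemma 4.4 twice. The first application shows that the error is already small early in a long period, so that the iterates move little during it. The second uses this to find a period to which Lemma 4.1 applies.

**Theorem 4.1** *For every $K\ge2$ there is a $c_K>0$ such that, for all $N$ and $0<\epsilon\le1$,*

$$\tau^*(N,K,\epsilon)\le C(N,K)\,\epsilon^{-2+c_K}.$$

PROOF. Let $J$ be as in Lemma 4.4, and put

$$P=J(J+2)+2,\qquad k^*=2^K(P+1),\qquad X=\epsilon^{-2}.$$

For $1\le k\le k^*$ let $\xi_k=16^{-k}$ and $u_k=\lceil X^{1-\xi_k}\rceil$. By Theorem 2.1 we may assume that $X$ exceeds any given constant depending on $N$ and $K$. In particular $u_1\ge n_0$ and $u_{k+1}\ge4u_k$. Note also that $u_k^{-3/2}\le X^{-7/5}$ for every $k$.

The $2^K$ intervals $[u_k,u_{k+P}]$, where $k=1+i(P+1)$ and $0\le i<2^K$, are disjoint. So one of them is a gap. Fix its index $k$ and call it $[t_1,t_2]$. For any $s_0\ge u_{k+1}$, the quantity $\eta$ of Lemma 4.4 satisfies

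$$\eta\le CX^{\xi_{k+1}-(\xi_k-\xi_{k+1})/4}=CX^{-11\xi_{k+1}/4}\le X^{-2\xi_{k+1}} . \tag{4.6}$$

First apply Lemma 4.4 with $s_j=u_{k+1+j(J+2)}$ and $\rho=2$. Since $\Delta_{s_j}\le\log K/s_j$, we obtain an index $k'\ge k+1$, with $k'+J+2<k+P$, such that

$$\Delta_{2u_{k'}}+\frac1{t_2}\le CX^{-1+\xi},\qquad\text{where }\xi=\xi_{k'+J+2}. \tag{4.7}$$

Next apply the lemma with $s_j=u_{k'+1+j}$. Now $s_0\ge2u_{k'}$ and $s_J\le2X^{1-16\xi}$. By (4.1) and (4.7), for $s_0\le n\le2s_J$,

$$\|\pi_n-\pi_{s_0}\|\le2\sqrt{2s_J\Delta_{s_0}}\le CX^{-15\xi/2}\le X^{-2\xi}.$$

So we may take $\rho=X^{-2\xi}$, and (4.6) gives $\eta\le X^{-2\xi}$ as well. We obtain an index $i$ with $k'+1\le i\le k'+J$ such that $a=2u_i$ and $b=u_{i+1}$ satisfy

$$\Gamma=\Delta_a-\Delta_b\le CX^{-2\xi}X^{-1+\xi}+CX^{-7/5}\le CX^{-1-\xi}.$$

Here $b\ge2a$, $b\Gamma\le CX^{-\xi}$ and $\sqrt a/b\le CX^{-1/2-7\xi_{i+1}}$. Since $\xi_{i+1}\ge\xi\ge\xi_{k^*}$, Lemma 4.1 applies for large $X$ and gives

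$$G_a\le CX^{-1/2-\xi/2}\le\epsilon .$$

Hence $\tau_\epsilon\le a\le4X^{1-\xi_{k^*}}$. None of the constants or thresholds depends on the entries of the matrix. The theorem follows with $c_K=2\cdot16^{-k^*}$. □

**Theorem 4.2** *For every $K\ge3$,*

$$2-2^{-\lfloor(K-3)/4\rfloor}\le\beta_K<2 .$$

*In particular $\beta_K\to2$ as $K\to\infty$, and $\beta_K\ge3/2$ for $K\ge7$.*

PROOF. Apply Theorem 3.2 with $\ell=\lfloor(K-3)/4\rfloor$, and Theorem 4.1. □

**Remark 4.1** The constant $c_K$ produced by our proof is far smaller than $2^{-\lfloor(K-3)/4\rfloor}$. The true rate at which $2-\beta_K$ tends to zero remains open.
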